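# The Sharp Price of Conditioning in Actor Critic Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Actor critic methods replace each return in the REINFORCE sum by a conditional expectation. This lowers the variance of every term, but it can raise the variance of the sum. We determine by how much, for tabular softmax policies and an exact critic. On every finite Markov decision process, Advantage Actor Critic, TD Actor Critic and every GAE(λ) estimator have at most twice the variance of REINFORCE with the value baseline. The factor 2 is optimal for each of them, and no other two distinct estimators of this family satisfy a comparison with any finite constant. For Q Actor Critic against plain REINFORCE, in episodic problems with two actions of probabilities $x\ge 1/2$ and $1-x$, the worst ratio is exactly $\max\{1+x,\ x/(1-x)\}$. When a parameter is shared between states, no such bounds hold.

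**keywords**: Actor critic method, Conditional Monte Carlo, Generalized advantage estimation, Sharp constants.

## 1 Introduction

Actor critic methods (Sutton et al., 1999; Mnih et al., 2016) are usually preferred to REINFORCE (Williams, 1992) on the ground that a good critic makes the gradient less noisy. Benhamou (2019, Proposition 4.4) justifies this by the projection property of conditional expectation. He concludes that Q Actor Critic (Q-AC) has lower variance than REINFORCE, and that Advantage Actor Critic (A-AC) has lower variance than TD Actor Critic (TD-AC).

The projection argument is correct for one time step. The estimators, however, are sums along a trajectory, and each term is projected on a different subspace. We ask what the best true statement about these sums is. Both orderings turn out to fail already with one nonterminal state and two actions. Yet for tabular softmax policies, the loss against REINFORCE is bounded independently of the horizon and of the number of states. The table gives the exact suprema of the variance ratios.

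| Estimator | Compared with | Worst ratio |
|---|---|---|
| A-AC, TD-AC, or GAE(λ) with λ < 1 | REINFORCE with value baseline | $2$ |
| Q-AC (episodic, two actions, larger probability $x$) | REINFORCE | $\max\{1+x,\ x/(1-x)\}$ |
| A-AC | TD-AC, or GAE(λ) with λ < 1 | $\infty$ |
| GAE(λ′) | GAE(λ) with λ < 1, λ ≠ λ′ | $\infty$ |

The first line is our main result. Section 4 presents the finite constants and Section 5 the impossibility results. The proofs are in the Appendix.

## 2 Related Work

Conditioning each term of a sum separately is known as extended conditional Monte Carlo, and it has long been understood that it need not reduce variance (Bratley et al., 1987). Glasserman (1993) gives sufficient conditions for a reduction, and Geyer (1995) discusses the failure in Markov chain Monte Carlo. The closest work in reinforcement learning is Liu et al. (2020), who give counterexamples and sufficient covariance conditions for importance sampling estimators of a policy's value.

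For policy gradients, variance comparisons usually concern a single score term (Cheng et al., 2019; Mesnard et al., 2021; Pan et al., 2026). For whole trajectories, Huang and Jiang (2020) compute the covariance of doubly robust estimators. They and Kallus and Uehara (2020) also derive efficiency bounds. Greensmith et al. (2004) show that the true value function need not minimize variance. Zhao et al. (2026) show that with shared parameters an exact action value control variate can be arbitrarily far from optimal, and may remove none of the variance of REINFORCE.

These works do not bound how much worse than REINFORCE an exact actor critic can be. To our knowledge, the bounds below are the first that hold for the whole sum, uniformly in the horizon, with no assumption on covariances. We start from the classical regenerative decomposition (Crane and Iglehart, 1975; Fox and Glynn, 1989). Singh and Sutton (1996) used a similar reduction to study every-visit Monte Carlo.

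## 3 Background

We consider a finite Markov decision process (MDP) with bounded rewards and discount $\gamma\in(0,1]$. The pair $(r_{t+1},s_{t+1})$ is drawn given $(s_t,a_t)$, and action sets may depend on the state. If $\gamma=1$, we assume that from every state the policy almost surely reaches a terminal state, after which rewards and scores vanish. We call this case *episodic*.

Except in Proposition 5.2, the policy is *tabular softmax*: $\pi_\theta(a\mid s)\propto e^{\theta_{s,a}}$. Its score $g_t=\nabla_\theta\log\pi_\theta(a_t\mid s_t)$ has $(s,a)$ coordinate
$$\mathbf 1\{s_t=s\}\,\big(\mathbf 1\{a_t=a\}-\pi_\theta(a\mid s)\big).$$

Let $R_t=\sum_{l\ge0}\gamma^l r_{t+l+1}$. Let $V$, $Q$ and $A=Q-V$ be the exact value, action value and advantage functions, and put $\delta_t=r_{t+1}+\gamma V(s_{t+1})-V(s_t)$. For a baseline $B(s)$ and $\lambda\in[0,1]$, define
$$G^{MC}_B=\sum_t\gamma^tg_t\big(R_t-B(s_t)\big),\qquad G^{AC}_B=\sum_t\gamma^tg_t\big(Q(s_t,a_t)-B(s_t)\big),$$
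$$G^\lambda=\sum_t\gamma^tg_t\sum_{l\ge0}(\gamma\lambda)^l\delta_{t+l}.$$

All are unbiased for the policy gradient. The familiar methods are the following cases.

- REINFORCE is $G^{MC}_0$ and Q-AC is $G^{AC}_0$.
- A-AC is $G^A:=G^{AC}_V$.
- Generalized advantage estimation, GAE(λ), is $G^\lambda$ (Schulman et al., 2016).
- TD-AC is $G^0$, and REINFORCE with the value baseline is $G^1=G^{MC}_V$.

The variance of a vector is the sum of the variances of its coordinates.

## 4 The Price of Conditioning

### 4.1 Reduction to one excursion

Fix a nonterminal state $s$. An *excursion* is a trajectory started at $s$ and stopped at its first return time $\tau$, with $\tau=\infty$ if it never returns. Let $a$ be its first action, and let $g$ be the block of its first score that belongs to $s$. Write $A$ for $A(s,a)$, and set
$$c=\gamma^\tau\mathbf 1\{\tau<\infty\},\qquad d=1-c,\qquad \Delta=\sum_{l<\tau}\gamma^l\delta_l,$$
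$$D=\mathbb E d,\qquad p=\mathbb Ec^2,\qquad W=1-p,\qquad \mu=\mathbb E[gA]/D.$$
Our assumptions give $D,W>0$.

Earlier visits to $s$ act through their accumulated scores. To describe these, run i.i.d. trials, independent of the excursion. A trial is a *stop* with probability $W$. Otherwise it produces a pair $(g_i,\tau_i)$ from the law of $(g,\tau)$ reweighted by $c^2/p$. If $J$ trials precede the first stop, put
$$H_\lambda=\sum_{i=1}^J\lambda^{\tau_1+\dots+\tau_i}g_i,\qquad S=H_1 .$$
We attach a triple $(X,H,v)$ to each estimator.

| Estimator | $X$ | $H$ | $v$ |
|---|---|---|---|
| $G^\lambda$ | $\sum_{l<\tau}(\gamma\lambda)^l\delta_l$ | $H_\lambda$ | $0$ |
| $G^{MC}_B$ | $\Delta$ | $S$ | $V(s)-B(s)$ |
| $G^{AC}_B$ | $A$ | $0$ | $V(s)-B(s)$ |

**Proposition 4.1** (Excursion formula). *Let $w_1=\gamma^{t_1}$, where $t_1$ is the time of the first visit to $s$, and let $w_1=0$ if there is no visit. The block of the estimator that belongs to $s$ has variance*
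$$|\mu|^2\operatorname{Var}w_1+\frac{\mathbb Ew_1^2}{W}\,\Phi,\qquad \Phi=\mathbb E\big|(g+H)X+vg-d\mu\big|^2. \tag{1}$$
*The same formula holds for each coordinate separately.*

*Proof.* See Section 7.1.

Only $\Phi$ depends on the estimator. An inequality between two values of $\Phi$ with a constant $C\ge1$ therefore passes to the variances.

**Remark 4.1.** If no state can be visited twice, then $H=0$ and $d=1$. Jensen's inequality in (1) then gives both orderings of Benhamou (2019). For tabular policies, revisits are thus the only obstacle to the projection argument.

### 4.2 Advantage methods lose at most a factor 2

**Proposition 4.2** (Sharp factor 2). *For every MDP, every discount, every tabular softmax policy, every $\lambda\in[0,1]$ and every coordinate $(s,a)$,*
$$\operatorname{Var}G^A_{s,a}\le2\operatorname{Var}G^1_{s,a},\qquad \operatorname{Var}G^\lambda_{s,a}\le2\operatorname{Var}G^1_{s,a}.$$
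*For $G^A$ and for each $\lambda<1$, the constant 2 cannot be lowered. This remains so for the total variance, in MDPs with one two-action state and no other choice of action.*

*Proof.* See Section 7.2.

The loss has a simple source. The term $d\mu$ in (1) is the noise of whether, and when, the state is visited again. Noise in the return can cancel it, and a critic that averages the return destroys this cancellation. But REINFORCE multiplies its return noise by the random score sum $S$, so its cancellation is imperfect. The proof shows that the gain is at most a factor 2.

**Remark 4.2.** Since the bound holds coordinatewise, it holds for any nonnegative weighting of the coordinates, and hence under any fixed diagonal preconditioner.

### 4.3 Q Actor Critic and arbitrary baselines

With other baselines the constant depends on the policy. Let $g(s,a)$ be the score of action $a$ at $s$. Let $\Lambda_s$ be the largest eigenvalue of $\sum_a\pi_\theta(a\mid s)\,g(s,a)g(s,a)^T$. Taking the maximum over states with at least two actions, define
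$$\kappa=\max_s\frac{\Lambda_s}{\min_a|g(s,a)|^2}.$$

**Proposition 4.3** (Arbitrary baseline). *For every baseline $B$ and every discount,*
$$\operatorname{Var}G^{AC}_B\le\max\{2,\kappa\}\operatorname{Var}G^{MC}_B .$$
*In the episodic case the constant improves to $\max\{1+\kappa/(1+\kappa),\ \kappa\}$.*

*For each $x\in[1/2,1)$, consider the episodic MDPs with two actions per state, played with probabilities $x$ and $1-x$. Over this class,*
$$\sup\frac{\operatorname{Var}(\text{Q-AC})}{\operatorname{Var}(\text{REINFORCE})}=\max\Big\{1+x,\ \frac{x}{1-x}\Big\}. \tag{2}$$

*Proof.* See Section 7.3.

The two branches of (2) come from different extremal MDPs and meet at $x=(\sqrt5-1)/2$. For the uniform policy on $k$ actions, $\kappa=1/(k-1)$, so the episodic bound is $1+1/k$. We claim sharpness only for two actions.

## 5 Comparisons That Cannot Be Repaired

Among the estimators $G^A$ and $G^\lambda$, Proposition 4.2 lists all the comparisons that exist.

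**Proposition 5.1** (No other comparison). *There is an MDP with one nonterminal state and a uniform two-action policy on which TD-AC has zero variance and A-AC has positive variance.*

*More generally, let $G\ne G'$ belong to the family $\{G^A\}\cup\{G^\lambda:0\le\lambda\le1\}$, with $G'\neq G^1$. No finite $C$ satisfies $\operatorname{Var}G\le C\operatorname{Var}G'$ for all MDPs and tabular softmax policies.*

*Proof.* See Section 7.4.

The tabular assumption cannot be dropped either.

**Proposition 5.2** (Shared parameter). *There is a two-step deterministic MDP, with a one-parameter logistic policy, on which REINFORCE has zero variance both with and without the value baseline. On the same MDP, Q-AC, A-AC and every $G^\lambda$ with $\lambda<1$ have positive variance.*

*Proof.* See Section 7.5.

## 6 Conclusion

For tabular softmax policies, the projection argument against REINFORCE extends to whole trajectories at a cost that does not grow with the horizon. For advantage methods this cost is exactly 2. The ranking of A-AC above TD-AC does not extend with any constant. Our results assume an exact critic. The extremal examples use $\gamma=1$ and persist by continuity as $\gamma\to1$. We have not determined the best constant in Proposition 4.2 for a fixed $\gamma<1$.

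## References

- Benhamou, E. (2019). Variance reduction in actor critic methods (ACM). arXiv preprint.
- Bratley, P., Fox, B., Schrage, L. (1987). *A Guide to Simulation*, 2nd ed. Springer.
- Cheng, C.-A., Yan, X., Boots, B. (2019). Trajectory-wise control variates for variance reduction in policy gradient methods. arXiv:1908.03263.
- Crane, M., Iglehart, D. (1975). Simulating stable stochastic systems III. *Operations Research* 23.
- Fox, B., Glynn, P. (1989). Simulating discounted costs. *Management Science* 35.
- Geyer, C. (1995). Conditioning in Markov chain Monte Carlo. *J. Comput. Graph. Statist.* 4.
- Glasserman, P. (1993). Filtered Monte Carlo. *Math. Oper. Res.* 18.
- Greensmith, E., Bartlett, P., Baxter, J. (2004). Variance reduction techniques for gradient estimates in reinforcement learning. *JMLR* 5.
- Huang, J., Jiang, N. (2020). From importance sampling to doubly robust policy gradient. arXiv:1910.09066.
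- Kallus, N., Uehara, M. (2020). Statistically efficient off-policy policy gradients. arXiv:2002.04014.
- Liu, Y., Bacon, P.-L., Brunskill, E. (2020). Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. arXiv:1910.06508.
- Mesnard, T., et al. (2021). Counterfactual credit assignment in model-free reinforcement learning. arXiv:2011.09464.
- Mnih, V., et al. (2016). Asynchronous methods for deep reinforcement learning. *ICML*.
- Pan, H.-R., Draye, F., Schölkopf, B. (2026). ABC: Advantage-based control variates for reinforcement learning with verifiable rewards. arXiv:2609.36058.
- Schulman, J., Moritz, P., Levine, S., Jordan, M., Abbeel, P. (2016). High-dimensional continuous control using generalized advantage estimation. *ICLR*.
- Singh, S., Sutton, R. (1996). Reinforcement learning with replacing eligibility traces. *Machine Learning* 22.
- Sutton, R., McAllester, D., Singh, S., Mansour, Y. (1999). Policy gradient methods for reinforcement learning with function approximation. *NIPS*.
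- Williams, R. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning* 8.
- Zhao, Z., Zhang, S., Wang, K. (2026). Variance-optimal control variates for learning with black-box feedback. arXiv:2610.04766.

## 7 Appendix

All examples have $\gamma=1$. The tabular examples start at a two-action state $s$, and every other state has a single action. The two coordinates at $s$ are opposite, so it suffices to compute one of them.

### 7.1 Proof of Proposition 4.1

By the strong Markov property, the trajectory after $t_1$ can be built from an infinite i.i.d. sequence of excursions, independent of $w_1$. We index their variables by $j$ and put $w_{j+1}=w_jc_j$. Then $w_j=\gamma^{t_j}$ if a $j$-th visit occurs at time $t_j$, and $w_j=0$ otherwise.

Use $R_t-V(s_t)=\sum_l\gamma^l\delta_{t+l}$ and group the TD errors by excursion. The block of each estimator becomes
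$$\sum_jw_j\big[(g_j+H^{(j)})X_j+vg_j\big],\qquad H^{(j)}=\sum_{i<j}\lambda^{t_j-t_i}g_i,$$
where $\lambda=1$ for $G^{MC}_B$ and $\lambda=0$ for $G^{AC}_B$. The series converges in $L^2$, because $X\in L^2$, $|H^{(j)}|=O(j)$ and $\mathbb Ew_j^2=p^{j-1}\mathbb Ew_1^2$.

Since $\sum_jw_jd_j=w_1$, the block equals
$$w_1\mu+\sum_jw_j\big[(g_j+H^{(j)})X_j+vg_j-d_j\mu\big].$$
In all cases $\mathbb E[X\mid a]=A$, and $\mathbb EA=0$, $\mathbb Eg=0$. Each bracket therefore has mean zero given the past. With $f(h)=\mathbb E|(g+h)X+vg-d\mu|^2$, orthogonality gives the variance
$$|\mu|^2\operatorname{Var}w_1+\sum_j\mathbb E\big[w_j^2f(H^{(j)})\big].$$
The factor $w_j^2$ reweights each of the $j-1$ earlier excursions by $c^2$. Listing them in reverse order shows that the $j$-th term is $\mathbb Ew_1^2\,p^{j-1}\,\mathbb E[f(H)\mid J=j-1]$. As $\mathbb P(J=j-1)=Wp^{j-1}$, we obtain (1). The argument applies equally to a single coordinate. ∎

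We record two facts for later use. First, $S$ is zero with probability $W$, and otherwise is $g_1$ plus an independent copy of $S$. Hence
$$m:=\mathbb ES=\frac{\mathbb E[c^2g]}W,\qquad \operatorname{Var}S=|m|^2+b,\qquad\text{where } b:=\frac{\mathbb E[c^2|g|^2]}W. \tag{3}$$

Second, $\mathbb Ec^2\,\mathbb Ed^2-\operatorname{Var}c=(\mathbb E[cd])^2$ and $\mathbb Ed^2=2D-W$. Hence
$$\operatorname{Var}c\le\mathbb Ec^2\,\mathbb Ed^2,\qquad \frac{\mathbb Ed^2}{D^2}\le\frac1W. \tag{4}$$
The first inequality in (4) also holds conditionally.

### 7.2 Proof of Proposition 4.2

Fix a coordinate at a state with at least two actions, since the other coordinates vanish. Its score $g$ equals $\alpha$ with probability $\beta$ and $-\beta$ with probability $\alpha$, where $\alpha,\beta>0$ and $\alpha+\beta=1$. With $F=\alpha\beta$, we have $\mathbb Eg^2=F$ and $g^2=(\alpha-\beta)g+F$.

Let $u_+=\mathbb E[c^2\mid g=\alpha]$ and $u_-=\mathbb E[c^2\mid g=-\beta]$. Replacing $g$ by $-g$ exchanges the roles of the two values and leaves $\Phi$ unchanged. We may therefore assume $u_-\ge u_+$. Put
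$$L=\frac{Fu_+}W,\qquad z=\frac{F(u_--u_+)}W\ge0,\qquad \nu=\beta+z .$$
Then (3) gives
$$\mathbb ES=-z,\qquad b=L+\beta z,\qquad \sigma^2:=\operatorname{Var}S=z^2+b=L+\nu z, \tag{5}$$
and we also have $Fp/W=L+\alpha z$.

**Step 1: splitting the score sum.** For $G^A$, take $\lambda=0$ in this step. Independently mark each trial that is not a stop as a *cut*, with probability $1-\lambda^{\tau_i}$. Let $P$ be the sum of the scores strictly before the first trial that is a stop or a cut, and let $U=S-P$.

Averaging $P$ over the marks gives $H_\lambda$. By Jensen's inequality, replacing $H_\lambda$ by $P$ can only increase $\Phi$. The marked trials are i.i.d., so $U$ is independent of $P$.

Put $h=\mathbb EU$ and $M=z^2+\operatorname{Var}U-2h^2$. We claim that

- **(a)** $\operatorname{Var}U\ge h^2$;
- **(b)** $M\ge0$;
- **(c)** $M\ge-\beta zh/\nu$ whenever $\nu<1/2$.

Let $p'$ be the probability that a trial is a cut. If $p'=0$, then $U=0$ and the claims are clear. Otherwise let $\bar g$ be the mean score of a cut trial, and set
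$$q=\frac{p'}{W+p'}\in(0,1),\qquad y=\frac{p'}W=\frac q{1-q}.$$
With probability $1-q$ we have $U=0$. With probability $q$, $U$ is the score of a cut trial plus an independent copy of $S$. Consequently
$$h=q(\bar g-z),\qquad \operatorname{Var}U\ge q\sigma^2+(1/q-1)h^2. \tag{6}$$
The cut trials form part of the non-stop trials, and the only negative score is $-\beta$. Therefore
$$b\ge y\bar g^2,\qquad \bar g\ge-\beta,\qquad -y\bar g\le\frac{\beta\alpha u_-}{W}=L+z. \tag{7}$$

By (7) and Cauchy–Schwarz, $\sigma^2\ge z^2+y\bar g^2\ge q(\bar g-z)^2$. So $q\sigma^2\ge h^2$, which proves (a).

Since $1/q-3\ge-(1+q)$, (6) gives
$$M\ge(1+q)(z^2-h^2)+qb. \tag{8}$$
We have $\frac1{1+q}+\frac1{qy}=\frac1{q^2(1+q)}$. Cauchy–Schwarz therefore gives $(1+q)z^2+qy\bar g^2\ge(1+q)h^2$. With (7) and (8), this proves (b).

Claim (c) follows from (b) when $h\ge0$. Suppose $h<0$ and $\nu<1/2$. By (6) and (7),
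$$|h|\le q\nu\le q/2,\qquad |h|=qz-(1-q)y\bar g\le z+(1-q)L .$$
Thus $h^2-z^2\le2|h|(|h|-z)\le q(1-q)L$. Now (8) yields
$$M\ge q(b-L)=q\beta z\ge\beta z|h|/\nu,$$
which is (c).

**Step 2: revealing the excursion.** Let $\mathcal G_0=\sigma(g)$ and $\mathcal G_1=\sigma(a)$. For $l\ge0$, let $\mathcal G_{l+2}$ be generated by the first $l+1$ transitions of the excursion, including actions and rewards. The martingale increments of $\Delta$ are
$$\Delta_0=\mathbb E[A\mid g],\qquad\Delta_1=A-\Delta_0,\qquad\Delta_2=\delta_0-A,\qquad\Delta_{l+2}=\gamma^l\delta_l\mathbf 1\{l<\tau\}\quad(l\ge1).$$
For both $G^A$ and $G^\lambda$ we can write $X=\sum_k\chi_k\Delta_k$, with constants $\chi_k\in[0,1]$ and $\chi_0=1$. For $G^1$, every $\chi_k$ equals 1. For $k\ge1$, put
$$\Gamma_k=\mu\big(\mathbb E[c\mid\mathcal G_k]-\mathbb E[c\mid\mathcal G_{k-1}]\big).$$

Because $g$ takes two values, there are numbers $\rho,\zeta$ such that
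$$\Delta_0=\rho g,\qquad \mathbb E[d\mid g]=D(1+\zeta g/F).$$
Then $\mu=\rho F/D$. Setting $n=\alpha-\beta-\zeta$ and using the formula for $g^2$, we get
$$(g+H)\Delta_0-\mu\,\mathbb E[d\mid g]=\rho g\,(n+H).$$

Let $\Phi$ belong to the estimator under study and $\Phi^1$ to $G^1$. Orthogonality of the increments gives
$$\Phi\le\rho^2F\,\mathbb E(n+P)^2+\sum_{k\ge1}\mathbb E\big(\Gamma_k+\chi_k(g+P)\Delta_k\big)^2, \tag{9}$$
$$\Phi^1=\rho^2F\,\mathbb E(n+S)^2+\sum_{k\ge1}\mathbb E\big(\Gamma_k+(g+S)\Delta_k\big)^2. \tag{10}$$

**Step 3: the increments $k\ge1$.** Fix the excursion, and let $\mathbb E'$ average over the trials only. Write $Z_k=\mathbb E'(\Gamma_k+(g+S)\Delta_k)^2$. By the independence of $P$ and $U$, and by (a),
$$Z_k\ge\mathbb E'\big(\Gamma_k+(g+P)\Delta_k+h\Delta_k\big)^2+h^2\Delta_k^2\ge\tfrac12\,\mathbb E'\big(\Gamma_k+(g+P)\Delta_k\big)^2. \tag{11}$$
When $g=-\beta$, (5) also gives
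$$Z_k\ge(\Gamma_k-\nu\Delta_k)^2+\nu z\Delta_k^2\ge\frac z{\nu+z}\,\Gamma_k^2 .$$

Let $\eta=\beta/(\nu+z)=1-2z/(\nu+z)$, which lies in $(0,1]$. Set $\eta_g=\eta$ if $g=-\beta$ and $\eta_g=1$ if $g=\alpha$. In both cases
$$\Gamma_k^2\le2Z_k+\eta_g\Gamma_k^2 .$$
This inequality covers $\chi_k=0$, and (11) covers $\chi_k=1$. By convexity in $\chi_k$,
$$\mathbb E'\big(\Gamma_k+\chi_k(g+P)\Delta_k\big)^2\le2Z_k+\eta_g\Gamma_k^2 .$$

We have $\sum_{k\ge1}\mathbb E[\Gamma_k^2\mid g]=\mu^2\operatorname{Var}(c\mid g)$. So (9) and (10) give
$$2\Phi^1-\Phi\ge\rho^2F\,\Omega,\qquad \Omega:=2\,\mathbb E(n+S)^2-\mathbb E(n+P)^2-K_+-\eta K_-,$$
where
$$K_+=\frac{F\beta\operatorname{Var}(c\mid g=\alpha)}{D^2},\qquad K_-=\frac{F\alpha\operatorname{Var}(c\mid g=-\beta)}{D^2}.$$
It remains to prove $\Omega\ge0$.

**Step 4: the first increment pays for the excess.** By (4),
$$K_+\le\frac{Fu_+\,\beta\,\mathbb E[d^2\mid g=\alpha]}{D^2}\le\frac{Fu_+\,\mathbb Ed^2}{D^2}\le L .$$
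The law of total variance and (4) give
$$K_++K_-=\frac{F\operatorname{Var}c}{D^2}-\zeta^2\le\frac{Fp}W-\zeta^2=L+\alpha z-\zeta^2 .$$
Combining these two bounds with weights $1-\eta$ and $\eta$,
$$K_++\eta K_-\le L+\eta(\alpha z-\zeta^2). \tag{12}$$

Next, $\mathbb EP=-z-h$ and $\operatorname{Var}P=\sigma^2-\operatorname{Var}U$. Expanding the squares,
$$2\,\mathbb E(n+S)^2-\mathbb E(n+P)^2=(n-z+h)^2+b+M. \tag{13}$$

Put $e=1-2\nu$. Then $n-z+h=e+z+h-\zeta$ and $\eta\alpha z-\beta z=\beta ze/(\nu+z)$. From (5), (12) and (13),
$$\Omega\ge(e+z+h-\zeta)^2+\eta\zeta^2+M-\frac{\beta ze}{\nu+z}.$$
Minimizing over $\zeta$, and using $\eta/(1+\eta)=\beta/(2\nu)$, we obtain
$$\Omega\ge\frac\beta{2\nu}(e+z+h)^2+M-\frac{\beta ze}{\nu+z}.$$

If $e\le0$, this is nonnegative by (b). If $e>0$, then $\nu<1/2$. In that case we use $\nu+z\ge\nu$ and
$$(e+z+h)^2-2ze=(e+h)^2+z^2+2zh\ge2zh .$$
This gives $\Omega\ge\beta zh/\nu+M$, which is nonnegative by (c). Hence $\Phi\le2\Phi^1$, and Proposition 4.1 yields both upper bounds.

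**Step 5: sharpness.** Let $\beta<1/3$ and $\alpha=1-\beta$. The state $s$ has two actions.

- *Quit* has probability $\beta$. It ends the episode with reward $2$.
- *Wait* has probability $\alpha$. With probability $2\beta/\alpha$ it ends the episode with reward $-1$. Otherwise it returns to $s$ with reward $0$.

Then $V(s)=0$, and the two advantages are $2$ and $-2\beta/\alpha$. The number $N$ of visits to $s$ is geometric with parameter $3\beta$. It is independent of the indicator $I$ of ending by *quit*, which has mean $1/3$. In the coordinate of *quit*,
$$G^1=(3I-1)(I-\beta N),\qquad G^A=\frac{2(1-2\beta)I+2\beta^2N}{\alpha}.$$
Therefore
$$\operatorname{Var}G^1=\frac49-\frac{2\beta}3,\qquad \operatorname{Var}G^A=\frac{8(1-2\beta)^2+4\beta^2(1-3\beta)}{9\alpha^2}.$$
The ratio tends to 2 as $\beta\to0$.

For $G^\lambda$ with $\lambda<1$, let *wait* lead through a corridor of $\ell$ single-action states before its outcome is drawn. This changes neither $G^1$ nor $G^A$. The TD error at each decision now equals the advantage, and the next $\ell-1$ TD errors vanish. Since $|\delta_t|\le2$,
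$$|G^\lambda-G^A|\le\frac{2N\lambda^\ell}{1-\lambda}.$$
Letting $\ell\to\infty$ and then $\beta\to0$ gives the ratio 2. ∎

### 7.3 Proof of Proposition 4.3

**Upper bounds.** Work with the block of one state that has at least two actions. Put
$$Y=g(A+v)-\mathbb E[d\mid a]\,\mu,\qquad K=\frac{\Lambda_s\,\mathbb E\operatorname{Var}(c\mid a)}{D^2}.$$
For any scalar function $\phi$ of the action, Cauchy–Schwarz gives $|\mathbb E[g\phi]|^2\le\Lambda_s\operatorname{Var}\phi$. Taking $\phi=A$,
$$\Phi^{AC}=\mathbb E|Y|^2+|\mu|^2\,\mathbb E\operatorname{Var}(c\mid a)\le\mathbb E|Y|^2+K\,\mathbb EA^2 .$$
Conditioning on $(a,S)$ and using (3),
$$\Phi^{MC}\ge\mathbb E|Y+SA|^2=\mathbb E|Y+mA|^2+(|m|^2+b)\,\mathbb EA^2 .$$

For $C>1$ we have $|Y|^2\le C|Y+mA|^2+\frac C{C-1}|m|^2A^2$. Hence $\Phi^{AC}\le C\,\Phi^{MC}$ as soon as
$$\frac C{C-1}|m|^2+K\le C(|m|^2+b). \tag{14}$$
By (4) and the definition of $\kappa$,
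$$K\le\frac{\Lambda_s\operatorname{Var}c}{D^2}\le\frac{\Lambda_sp}W\le\kappa b .$$
So (14) holds with $C=\max\{2,\kappa\}$.

If $\gamma=1$, then $c^2=c$ and $D=W$. Taking $\phi=\mathbb E[c\mid a]$ gives $|m|^2\le\Lambda_s\operatorname{Var}(\mathbb E[c\mid a])/D^2$. The law of total variance then strengthens the previous bound to $K+|m|^2\le\kappa b$. The right side of (14) is therefore at least
$$C(1+1/\kappa)|m|^2+CK/\kappa .$$
So (14) holds when $C\ge\kappa$ and $C\ge1+\kappa/(1+\kappa)$.

For two actions with probabilities $x\ge\bar x:=1-x$, we have $\Lambda_s=2x\bar x$ and $\min_a|g(s,a)|^2=2\bar x^2$. Thus $\kappa=x/\bar x$, which gives the upper bound in (2).

**Lower bounds.** Both examples have one nonterminal state. Then $w_1=1$, so the variance ratio equals the ratio of the values of $\Phi$. The score is $\bar x$ for action 1, of probability $x$, and $-x$ for action 2.

*The ratio $1+x$.* Action 1 returns to $s$ with reward $\bar x$. Action 2 ends the episode with reward $-(2+x)$. Then
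$$V(s)=-2,\qquad \Delta=A=g,\qquad\mu=x,\qquad Y=-(1+x)g .$$
By (3), $\mathbb ES=\operatorname{Var}S=x$. The ratio is
$$\frac{(1+x)^2}{\mathbb E(S-1-x)^2}=1+x .$$

*The ratio $x/\bar x$.* Let $v_0=x(1-\varepsilon)/\bar x-\bar x/x$. With probability $\varepsilon$, action 1 returns to $s$ with reward $-v_0$. Otherwise it ends the episode with reward $1/\bar x$. Action 2 ends the episode with reward $-1/x$.

Then $V(s)=v_0$, and $g(\Delta+v_0)=d$ on every outcome, so $\mu=1$. As $\varepsilon\to0$, (3) gives $\mathbb ES^2\sim\varepsilon x\bar x^2$, while $\mathbb E\Delta^2\to1/(x\bar x)$. Hence
$$\Phi^{AC}=\mathbb E\operatorname{Var}(d\mid a)=x\varepsilon(1-\varepsilon),\qquad\Phi^{MC}=\mathbb ES^2\,\mathbb E\Delta^2\sim\varepsilon\bar x .$$
The ratio tends to $x/\bar x$. ∎

### 7.4 Proof of Proposition 5.1

Let the action $a=\pm1$ be uniform, with score $a/2$. After each action, a fair coin $d\in\{0,1\}$ ends the episode if $d=1$ and returns to $s$ otherwise. Let $N$ be the number of visits to $s$, so that $\operatorname{Var}N=2$.

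With reward $ad$, we have $V(s)=0$ and $A=a/2$. Thus $G^0=\sum_jd_j/2=1/2$ is constant, while $G^A=N/4$ has variance $1/8$. This proves the first statement.

Now let $G'=G^\lambda$ with $\lambda<1$. Modify the example so that each decision yields two consecutive rewards $r',r''$. If $d=0$, these are followed by $\ell$ steps with zero reward before the return to $s$.

- If $\lambda=0$, toss the coin on the first transition. Take $r'=ad$, and let $r''$ be an independent fair sign.
- If $\lambda>0$, toss the coin on the second transition. Take $r'=a/2$ and $r''=a(d-\tfrac12)/\lambda$.

Every state has value zero, so the TD errors are the rewards. For each $\lambda'<1$, as $\ell\to\infty$,
$$G^{\lambda'}\longrightarrow\sum_{j=1}^N\frac{a_j}2\,(r'_j+\lambda'r''_j)\quad\text{in }L^2 .$$
The limit equals $\tfrac12+\tfrac{\lambda'}2\sum_ja_jr''_j$ in the first case, and $\tfrac{\lambda'}{2\lambda}+\big(1-\tfrac{\lambda'}\lambda\big)\tfrac N4$ in the second. In both cases it is constant exactly when $\lambda'=\lambda$.

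For every $\ell$ we also have $\operatorname{Var}G^A=1/8$, and hence $\operatorname{Var}G^1\ge1/16$ by Proposition 4.2. So $\operatorname{Var}G'\to0$, while $\operatorname{Var}G$ stays bounded away from zero for large $\ell$.

Finally, let $G'=G^A$. In a one-step problem whose reward is a fair sign independent of the action, $G^A=0$ and every $G^\lambda$ has positive variance. ∎

### 7.5 Proof of Proposition 5.2

The actions are $0$ and $1$. The log-odds of action 1 at state $s$ are $\theta+o(s)$, where $o$ is a fixed offset. The score is then $g_t=a_t-\pi_\theta(1\mid s_t)$. We evaluate the gradient at $\theta=0$.

The second state records $a_0$. Choose the offsets so that action 1 has probability $1/2$ at the first step. At the second step, give it probability $3/4$ after $a_0=1$ and $1/4$ after $a_0=0$. Checking the four trajectories gives
$$g_1^2=\tfrac3{16}-g_0g_1 .$$

The only reward is paid on the second transition and equals the fixed number $a_1-\pi_0(1\mid s_1)$, which is the value of $g_1$. All state values are zero, and so is $Q$ at the first step. REINFORCE, with or without the value baseline, therefore equals
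$$(g_0+g_1)g_1=\tfrac3{16}.$$
On the other hand, $G^\lambda=\tfrac3{16}-(1-\lambda)g_0g_1$ has variance $3(1-\lambda)^2/64$. Both Q-AC and A-AC coincide with $G^0$. ∎
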